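\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assume}{Assumption}
\newtheorem{example}{Example}

\newcommand{\bbp}{\mathbf{p}}
\newcommand{\bbr}{\mathbf{r}}
\newcommand{\bbz}{\mathbf{z}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\eps}{\epsilon}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\PM}{PM}

\title{A Square Root Law for the Accuracy of\\ Tatonnement in Large Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cole and Tao showed that in large Fisher markets tatonnement approaches an approximate equilibrium at a linear rate, even if utilities are linear. Their large market parameter $\eps$ limits how much the spending on a good can change in one round. This paper asks how accurate the resulting prices can be.

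We construct linear markets that satisfy the large market assumption at every pair of price vectors, and in which the mean relative price error after $T$ rounds is $\Omega(\eps/\sqrt T)$. This holds from an open set of starting prices and for every sequence of step sizes in $[0,1]$ shared by the goods, even one tailored to the market, provided buyers do not split their budgets at ties. For the worst good the bound is $\Omega(\eps\min\{1,\sqrt{\log R/T}\})$, where $R\ge 10^5T$ bounds the ratio of the total money to the smallest equilibrium price. With a small fixed step $\lambda$, the same construction has a bias of order $\eps\sqrt\lambda$ from every starting point, and averaging over time does not remove it. We prove matching upper bounds for this class of markets, and deduce a tight bound for tracking a moving equilibrium. We also extend the $\eps\sqrt\lambda$ upper bound to the CES markets of Cole and Tao, on runs where demand never exceeds twice the supply.
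\end{abstract}

\section{Introduction}

Tatonnement raises the prices of overdemanded goods and lowers the others. Its value as an explanation of equilibrium depends on how close it gets, and how soon. Linear utilities are the difficult case, because a tiny change in prices can redirect a buyer's whole budget. With a fixed step size, two goods and one buyer are enough to produce a cycle.

Cole and Tao~\cite{CT} showed that the harm is limited in a large market, where the spending on each good changes by only about an $\eps$ fraction per round. There, the natural potential function decreases at a linear rate until it reaches a floor proportional to $\eps^2$. Their floor grows with the number of goods, and it does not vanish as the step size $\lambda$ tends to $0$.

The two-good cycle suggests that much more should be true. When scaled to satisfy the large market assumption, it has a price error of only $O(\lambda\eps)$. The error looks like a harmless oscillation, which one could hope to remove by averaging the prices or by shrinking the steps quickly. We show that this picture is wrong when there are many goods. A market can convert small oscillations into a much larger permanent displacement. The following informal example shows how.

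\begin{example}\label{ex}
Two goods have equilibrium price $1$. Most of their revenue comes from buyers who want nothing else, but one buyer, with a budget of order $\eps$, takes whichever is cheaper. She keeps the two prices oscillating with amplitude of order $\lambda\eps$.

Now add a second such pair. Also add small buyers who are indifferent between a good in the first pair and a good in the second, and who buy from the first pair at equilibrium. All of them stay with the first pair only when its dearer good costs no more than the cheaper good of the second pair. So money moves to the second pair until its mean price is higher by order $\lambda\eps$.

In a chain of $k$ pairs these offsets add up to $k\lambda\eps$. Holding $k$ pairs that far from equilibrium takes a flow of money of order $k^2\lambda\eps$, and the connecting buyers can supply order $\eps$. So the chain works up to $k\approx1/\sqrt\lambda$, where the error is $\eps\sqrt\lambda$.
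\end{example}

We call such a chain a \emph{ladder}. The main work of the paper is to show that no choice of step sizes in $[0,1]$ escapes it. We cannot follow the trajectory, as it depends on the steps and on how ties are broken. Instead, we give each cut of the ladder a potential. It consists of the overpricing above the cut, plus a credit for the oscillation next to the cut. These potentials obey a discrete heat inequality in every round in which no buyer splits her budget. Thus the price error after $T$ rounds is bounded below by the probability that a random walk survives for $T$ steps, suitably scaled.

An unbiased walk yields a mean error of order $\eps/\sqrt T$. Letting equilibrium prices decrease geometrically along the ladder biases the walk, and gains the square root of a logarithm for the worst good. Both bounds are tight for the class of uniformly large linear markets defined in Section~\ref{sec:prelim}. So the worst case accuracy of this deterministic process is of the same order as if each seller observed demand with independent noise of size $\eps$.

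\paragraph{Related work}
Cole and Fleischer~\cite{CF} proved fast convergence of a distributed discrete tatonnement for a class of substitutes. Cheung, Cole and Devanur~\cite{CCD} identified the rule studied here with mirror descent. Neither convergence result covers linear utilities. The large market assumption, and the oscillating pair from which our ladder is built, come from~\cite{CT}.

The closest later work is by Nan, Gao and Kroer~\cite{NGK}. For additive tatonnement in linear markets, with no large market assumption, they prove linear convergence to a ball of radius $O(\sqrt\lambda)$, with a constant that depends on the market. They also give a two-good cycle of radius $\Theta(\lambda)$. We know of no earlier example whose error has larger order than the step size, and of no earlier lower bound for these markets that covers all step sizes in $[0,1]$. Our markets have about $\sqrt T$, or $1/\sqrt\lambda$, goods or more. So we determine the guarantees that hold uniformly over markets, and make no claim about one fixed market as $\lambda\to0$. Chen, Jiang and So~\cite{CJS} accelerate price adjustment using momentum and smoothed demands; their process is outside the scope of our bounds.

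The classical lower bounds for nonsmooth convex optimization~\cite{NY} allow arbitrary objectives. Here the objective must come from a market in which the spending on every single good is nearly constant. The idea behind the ladder is borrowed from the voltage multiplier of Cockcroft and Walton~\cite{CW}, which stacks rectifiers to turn a small alternating voltage into a large constant one. Our upper bounds adapt known tools: Hoeffding's method~\cite{H}, the progress lemma of~\cite{CT}, the growth bound of~\cite{NGK}, and the last iterate argument of Shamir and Zhang~\cite{SZ}.

\paragraph{Roadmap}
Section~\ref{sec:prelim} gives the model and states the results for static markets. Section~\ref{sec:overview} defines the ladder and derives the two main theorems from a few lemmas. The central lemma is proved in Section~\ref{sec:ladder}, and the matching upper bound in Section~\ref{sec:upper}. Section~\ref{sec:dyn} treats moving equilibria, and Section~\ref{sec:disc} lists open questions. The remaining proofs are in the appendix.

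\section{Preliminaries}\label{sec:prelim}

\paragraph{Fisher markets}
There are $n$ divisible goods, each in unit supply, with reserve prices $r_j>0$. Buyer $i$ has a budget $e_i$, and $E=\sum_ie_i$. At prices $\bbp\ge\bbr$ she buys an optimal affordable bundle, spending $b_{ij}$ on good $j$. We write $B_j=\sum_ib_{ij}$, and $z_j=B_j/p_j-1$ for the excess demand. Prices $\bbp^*\ge\bbr$ form an equilibrium if, for some optimal spending $b^*_{ij}$, every $z_j\le0$, with equality whenever $p^*_j>r_j$.

\paragraph{Utilities}
A CES utility has the form $(\sum_ja_{ij}x_{ij}^{\rho_i})^{1/\rho_i}$ with $-\infty<\rho_i\le1$, where $\rho_i=0$ denotes the Cobb--Douglas limit. We put $c_i=\rho_i/(\rho_i-1)$, and $c_i=-\infty$ if $\rho_i=1$. The market is \emph{linear} if every $\rho_i=1$. Buyer $i$ \emph{values} good $j$ if $a_{ij}>0$.

Let $U_i(\bbp)$ be the largest utility buyer $i$ can afford. The dual Eisenberg--Gale potential is
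\[
F(\bbp)=\sum_jp_j+\sum_ie_i\log U_i(\bbp).
\]
It is convex, it has $-\bbz$ as a subgradient, and $\bbp^*$ minimizes it over $\bbp\ge\bbr$ (see~\cite{CCD}).

\paragraph{Tatonnement}
We use the rule of~\cite{CT}, but let the step size vary:
\begin{equation}\label{eq:rule}
p_j^{t+1}=\max\bigl\{r_j,\;p_j^t\exp(\lambda_t\min\{z_j^t,1\})\bigr\},\qquad 0\le\lambda_t\le1 .
\end{equation}
A \emph{run} is any sequence of prices, optimal purchases and step sizes that obeys~\eqref{eq:rule}, with $\bbp^0\ge\bbr$. In particular, the steps may depend on the market and on the history. A run of a linear market is \emph{undivided} if in each round each buyer spends her budget on a single good. Subject to this, ties may be broken arbitrarily.

\begin{assume}[Large market assumption~\cite{CT}]\label{ass}
For a threshold $0<\sigma<1$ and all $j$ and $t$,
\[
\sum_{i:\rho_i\ge\sigma}|b_{ij}^t-b_{ij}^{t+1}|\le\eps B_j^t+\eps r_j .
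\]
Also, $E\ge\max_jr_j$.
\end{assume}

Our examples have a stronger property, which does not refer to a run. A linear market is \emph{uniformly $\eps$-large} if, for every good $j$, we have $r_j\le p_j^*/2$, and the buyers who value both $j$ and some other good have total budget at most $\eps r_j$. In such a market $E=\sum_jp_j^*$, and Assumption~\ref{ass} holds for every sequence of prices.

\paragraph{Notation}
The relative error of good $j$ is $v_j=p_j/p_j^*-1$. In a uniformly $\eps$-large market we put
\[
\err_1(\bbp)=\sum_j\frac{p_j^*}{E}\,|v_j|,\qquad \err_\infty(\bbp)=\max_j|v_j| ,
\]
and we call $E/\min_jp_j^*$ the \emph{spread}. Logarithms are natural, and $c_0>0$ is a sufficiently small absolute constant.

Our first theorem determines what the best step sizes can achieve.

\begin{theorem}\label{thm:any}
Let $0<\eps\le1/100$, let $T\ge1$ be an integer, and let $R\ge10^5T$. There are uniformly $\eps$-large markets $\mathcal A_T$ and $\mathcal B_{T,R}$, in which each buyer values at most two goods, such that the following hold for every undivided run with $(1+\eps/2)\bbp^*\le\bbp^0\le(1+\eps)\bbp^*$ and every $t\le T$.
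\begin{itemize}
\item[(a)] $\mathcal A_T$ has at most $8\sqrt T$ goods, all with equilibrium price $1$, and
\[
\err_1(\bbp^t)\ge\frac{c_0\eps}{\sqrt T},\qquad F(\bbp^t)-F(\bbp^*)\ge\frac{c_0\eps^2E}{T}.
\]
\item[(b)] $\mathcal B_{T,R}$ has spread at most $R$, and $\err_\infty(\bbp^t)\ge c_0\eps\min\{1,\sqrt{\log R/T}\}$.
\end{itemize}
Conversely, take any $R\ge2$ and any uniformly $\eps$-large market of spread at most $R$. Every run with $\err_\infty(\bbp^0)\le\eps$ and $\lambda_t=1/(t+1)$ satisfies
\[
\err_1(\bbp^T)\le\frac{2\eps}{\sqrt T},\qquad \err_\infty(\bbp^T)\le\eps\min\bigl\{1,2\sqrt{\log R/T}\bigr\}.
\]
\end{theorem}

With a fixed step, the error persists forever and arises from every starting point.

\begin{theorem}\label{thm:fixed}
Let $0<\eps\le1/100$, $0<\lambda\le1$, $T=\lceil1/\lambda\rceil$ and $R\ge10^5T$. Consider any undivided run with fixed step $\lambda$, from any $\bbp^0\ge\bbr$.
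\begin{itemize}
\item[(a)] In $\mathcal A_T$, $\ \liminf_t\err_1(\bbp^t)\ge c_0\eps\sqrt\lambda$ and $\liminf_tF(\bbp^t)-F(\bbp^*)\ge c_0\lambda\eps^2E$.
\item[(b)] In $\mathcal B_{T,R}$, $\ \liminf_t\err_\infty(\bbp^t)\ge c_0\eps\min\{1,\sqrt{\lambda\log R}\}$.
\end{itemize}
If $\lambda\le10^{-6}$, the same bounds hold for the averaged prices $\frac1t\sum_{s<t}\bbp^s$.

Conversely, for any $R\ge2$, every run with fixed step $\lambda$ in a uniformly $\eps$-large market of spread at most $R$ satisfies
\[
\limsup_t\err_1(\bbp^t)\le2\eps\sqrt\lambda,\qquad\limsup_t\err_\infty(\bbp^t)\le\eps\min\{1,2\sqrt{\lambda\log R}\}.
\]
\end{theorem}

The orders in Theorem~\ref{thm:fixed}(a) are also attained under Assumption~\ref{ass} itself, for CES utilities, as long as the cap in~\eqref{eq:rule} is inactive. Put
\[
\kappa=\max_j\frac{p_j^*}{r_j},\quad c=\max\{0,\max_ic_i\},\quad\nu=(1-c)\kappa^{-c},\quad
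\M=\max\Bigl\{\sum_jp_j^0,\;2E+2\sum_jr_j\Bigr\}.
\]
Note that $\nu=1$ if every $\rho_i\ge0$.

\begin{theorem}\label{thm:ces}
Consider a run of a CES market with fixed step $0<\lambda\le(1-\sigma)/6$. Suppose that Assumption~\ref{ass} holds and that $z_j^t\le1$ for all $j,t$. Let $G_t=F(\bbp^t)-F(\bbp^*)$ and $W=72\lambda\eps^2\M$. Then
\[
\limsup_t\|\bbp^t-\bbp^*\|_1\le30\,\eps\M\sqrt{\lambda/\nu},\qquad\limsup_t\frac1t\sum_{s<t}G_s\le W,
\]
and for all $t\ge\lceil1/\lambda\rceil$,
\[
G_t\le\frac3\nu\Bigl(1-\frac{\nu\lambda}3\Bigr)^{t-\lceil1/\lambda\rceil}G_0+W\Bigl(\frac4\nu+\log\frac1\lambda\Bigr).
\]
\end{theorem}

For comparison, let $r_{\min}=\min_jr_j$. Theorem~1 of~\cite{CT}, which allows the cap to be active, has rate at most $\lambda r_{\min}/(2E)$ and a floor of order at least $\eps^2\M E/r_{\min}$. For substitutes with an inactive cap, Theorem~\ref{thm:ces} removes the factor $E/r_{\min}$ from both, and multiplies the floor by $O(\lambda\log(1/\lambda))$. By Theorem~\ref{thm:fixed}(a), at most the logarithm can still be removed from this floor, and the price bound has the optimal order.

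\paragraph{Remark}
Some condition on ties is needed, since $\bbp^*$ is a fixed point if buyers split their money just right. But ties are exceptional. Fix the step sizes, and consider starting prices with $\err_\infty\le\eps$. By Lemma~\ref{lem:step} below, neither the cap nor a reserve ever binds. So each round applies one of finitely many maps, each acting on every coordinate by a nonconstant analytic function. Preimages of null sets under such maps are null. Hence almost every such start leads to no ties at all. For these starts the run is automatically undivided, and each buyer can be replaced by any number of identical smaller buyers without changing the prices.

\section{An Overview of the Construction and Its Analysis}\label{sec:overview}

In Sections~\ref{sec:overview}--\ref{sec:dyn} we assume $0<\eps\le1/100$. Let $s_j=B_j/p_j^*-1$ be the relative error in spending. In a uniformly $\eps$-large market $|s_j|\le\eps/2$ at all prices, because only buyers who value several goods can change their spending. Our first lemma puts the update in a convenient form.

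\begin{lemma}\label{lem:step}
In a uniformly $\eps$-large market, suppose $|v_j^t|\le\eps$. Then neither the cap nor the reserve affects the update of good $j$, and
\begin{equation}\label{eq:step}
v_j^{t+1}=(1-\lambda_t)v_j^t+\lambda_t(s_j^t+\xi_j^t),\qquad0\le\xi_j^t\le3\lambda_t\eps^2 .
\end{equation}
Consequently $|v_j^{t+1}|\le(1-2\lambda_t/5)\eps$. With a fixed step $\lambda>0$, every run has $\err_\infty(\bbp^t)\le\eps$ for all large $t$.
\end{lemma}

\paragraph{The ladder}
Let $k\ge2$, $\frac12\le\gamma\le1$ and $w=\eps/44$. There are levels $\ell=1,\dots,k$. Level $\ell$ has two goods, each with $p_j^*=\gamma^\ell$ and $r_j=\gamma^\ell/2$. A buyer who values good $j$ has $a_{ij}=p_j^*$. Thus, among the goods she values, she buys one with the smallest $v_j$. There are three kinds of buyers.
\begin{itemize}
\item Level $\ell$ has one \emph{rung buyer}. She has budget $16w\gamma^\ell$ and values both goods of the level.
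\item For $1\le\ell<k$ there are four \emph{$\ell$-links}, one for each choice of a good in level $\ell$ and a good in level $\ell+1$. Each has budget $w\gamma^\ell$ and values those two goods.
\item Each good has a \emph{loyal buyer}, who values nothing else. Her budget is $(1-10w)\gamma^\ell$ in a level $\ell<k$, and $(1-8w)\gamma^k$ in level $k$.
\end{itemize}
At $\bbp^*$ the market clears if the rung buyers split their money evenly and every $\ell$-link buys from level $\ell$. The rung buyer and links who value a given good of level $\ell$ have total budget at most $(16+2+2/\gamma)w\gamma^\ell\le22w\gamma^\ell=\eps r_j$. So the ladder is uniformly $\eps$-large.

\paragraph{The potentials}
Let $m_\ell$ be the mean of the two values $v_j$ in level $\ell$, and let $d_\ell\ge0$ be half the distance between them. Define
\[
q_\ell=\sum_{\ell'>\ell}\gamma^{\ell'-\ell}m_{\ell'}\quad(0\le\ell\le k),\qquad
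\Phi_\ell=q_\ell+\frac{\min\{d_\ell,d_{\ell+1}\}}{32}\quad(0<\ell<k),
\]
with $\Phi_0=q_0$ and $\Phi_k=q_k=0$. For $0<\ell<k$ let
\[
(Pf)_\ell=\frac{f_{\ell-1}+\gamma f_{\ell+1}}{1+\gamma}.
\]
This is the transition operator of a random walk.

\begin{lemma}[Ladder Lemma]\label{lem:ladder}
In an undivided run, if $\err_\infty(\bbp^t)\le\eps$, then $\Phi_0^{t+1}\ge(1-\lambda_t)\Phi_0^t$, and for $0<\ell<k$,
\begin{equation}\label{eq:heat}
\Phi_\ell^{t+1}\ge(1-\lambda_t)\min\{\Phi_\ell^t,(P\Phi^t)_\ell\}+\lambda_t\frac w8 .
\end{equation}
Moreover, $d_\ell^{t+1}\le\max\{(1-\lambda_t)d_\ell^t,\,12w\lambda_t\}$ for every level $\ell$.
\end{lemma}

The important feature of~\eqref{eq:heat} is that a round applies $P$ at most once, whatever its step size. Let $h_t(\ell)$ be the probability that the walk started at $\ell$ avoids both $0$ and $k$ at times $0,\dots,t$.

\begin{lemma}\label{lem:compare}
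In an undivided run, suppose that $\err_\infty(\bbp^s)\le\eps$ and $\Phi_\ell^s\ge\frac w8\chi h_0(\ell)-H$ for all $0\le\ell\le k$, where $\chi\in\{0,1\}$ and $H\ge0$. Let $\Pi_t=\prod_{i=s}^{s+t-1}(1-\lambda_i)$. Then for all $t\ge0$ and all $\ell$,
\[
\Phi_\ell^{s+t}\ge\frac w8\bigl(1-(1-\chi)\Pi_t\bigr)h_t(\ell)-H\Pi_t .
\]
\end{lemma}

It remains to choose ladders on which the walk survives.

\begin{lemma}\label{lem:walk}
Let $T\ge1$ be an integer and $R\ge10^5T$.
\begin{itemize}
\item[(a)] Let $\mathcal A_T$ be the ladder with $\gamma=1$ and $k=2K$, where $K=\lceil\sqrt{2T}\rceil$. It has at most $8\sqrt T$ goods, and $h_T(K)\ge1/2$.
\item[(b)] Let $\beta=\frac1{10}\min\{1,\sqrt{\log R/T}\}$. Let $\mathcal B_{T,R}$ be the ladder with $\gamma=1-\beta$ and $k=\lceil1/\beta\rceil+\lceil\beta T+2\sqrt T\rceil$. It has spread at most $R$, and $h_T(k-1)\ge\beta/2$.
\end{itemize}
\end{lemma}

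The next lemma converts price errors to potential gaps. We write
\[
D(\bpi,\bbp)=\sum_j\Bigl(p_j-\pi_j-\pi_j\log\frac{p_j}{\pi_j}\Bigr).
\]

\begin{lemma}\label{lem:growth}
In every CES market, for all $\bbp\ge\bbr$,
\[
F(\bbp)-F(\bbp^*)\ge\nu D(\bbp^*,\bbp)\qquad\text{and}\qquad D(\bbp^*,\bbp)\ge\frac{\|\bbp-\bbp^*\|_1^2}{2\sum_j\max\{p_j,p_j^*\}} .
\]
\end{lemma}

The converse statements rest on a concentration bound.

\begin{lemma}\label{lem:conc}
Consider any run with $\err_\infty(\bbp^0)\le\eps$ in a uniformly $\eps$-large market of spread at most $R$. Let $A_0=1$, $V_0=0$, and
\[
A_{t+1}=(1-\lambda_t)A_t+3\eps\lambda_t^2,\qquad V_{t+1}=(1-\lambda_t)^2V_t+\lambda_t^2 .
\]
Then $\err_1(\bbp^t)\le\eps(A_t+\sqrt{2V_t\log2})$ and $\err_\infty(\bbp^t)\le\eps(A_t+\sqrt{2V_t\log R})$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
The larger of the two values $|v_j|$ in level $\ell$ is $|m_\ell|+d_\ell$. Therefore, at any prices,
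\begin{equation}\label{eq:read}
q_K\le\Phi_K\le\sum_j|v_j|\le8\sqrt T\,\err_1\ \text{ in }\mathcal A_T,\qquad
q_{k-1}\le\Phi_{k-1}\le\err_\infty\ \text{ in }\mathcal B_{T,R}.
\end{equation}
Initially every $m_\ell\ge\eps/2$, so $\Phi_\ell^0\ge\gamma\eps/2\ge w/8$ for all $\ell<k$. Lemma~\ref{lem:compare}, with $s=0$, $\chi=1$ and $H=0$, gives
\[
\Phi_\ell^t\ge\frac w8h_t(\ell)\ge\frac w8h_T(\ell)\qquad(t\le T).
\]
By Lemma~\ref{lem:walk} and~\eqref{eq:read}, $\err_1(\bbp^t)\ge w/(128\sqrt T)$ in $\mathcal A_T$, and $\err_\infty(\bbp^t)\ge w\beta/16$ in $\mathcal B_{T,R}$. The bound on the potential follows from Lemma~\ref{lem:growth}, which shows that in a ladder
\begin{equation}\label{eq:gap}
F(\bbp)-F(\bbp^*)\ge\tfrac13E\err_1(\bbp)^2\qquad\text{whenever }\err_\infty(\bbp)\le\tfrac12 .
\end{equation}

For the converse, the steps $\lambda_t=1/(t+1)$ give $V_T=1/T$ and $A_T=\frac{3\eps}T\sum_{i=1}^T\frac1i\le0.06/\sqrt T$. Now apply Lemma~\ref{lem:conc}, and note that $\err_\infty(\bbp^T)\le\eps$ by Lemma~\ref{lem:step}.
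\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
By Lemma~\ref{lem:step}, there is a time $s$ from which on $\err_\infty\le\eps$. Let $H=\max_\ell|\Phi_\ell^s|$. Lemma~\ref{lem:compare} with $\chi=0$ gives $\Phi_\ell^t\ge-H(1-\lambda)^{t-s}$ for all $\ell$ and $t>s$. Apply the lemma again, from time $t$ to time $t+T$. As $(1-\lambda)^T\le1/2$, we obtain
\[
\liminf_t\Phi_\ell^t\ge\frac w{16}h_T(\ell).
\]
Parts (a) and (b) follow from Lemma~\ref{lem:walk}, \eqref{eq:read}, \eqref{eq:gap} and $T\le2/\lambda$.

Next let $\lambda\le10^{-6}$. Take $\ell=K$ in $\mathcal A_T$ and $\ell=k-1$ in $\mathcal B_{T,R}$. In both cases $h_T(\ell)\ge1/(20\sqrt T)\ge12\lambda$. The last statement of Lemma~\ref{lem:ladder} gives $\limsup_td_\ell^t\le12w\lambda\le wh_T(\ell)$. Hence
\[
\liminf_tq_\ell^t\ge\frac w{32}h_T(\ell).
\]
Since $q_\ell$ is an affine function of the prices, this bound also holds for the averaged prices. These eventually have $\err_\infty\le1/2$, so \eqref{eq:read} and~\eqref{eq:gap} apply to them.

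For the converse, apply Lemma~\ref{lem:conc} from the first time at which $\err_\infty\le\eps$. We have $A_t\to3\eps\lambda\le0.03\sqrt\lambda$ and $V_t\to\lambda/(2-\lambda)\le\lambda$.
\end{proof}

\section{The Proof of Lemma~\ref{lem:ladder}, the Ladder Lemma}\label{sec:ladder}

We drop the index $t$, and use primes for values at time $t+1$. First we bound the changes in $q_\ell$ and $d_\ell$ separately.

\paragraph{The money crossing a cut}
For $0<\ell<k$, let $N_\ell$ be the number of $\ell$-links that buy from level $\ell+1$ in this round, and let $N_0=0$. No other buyer values goods on both sides of the cut between levels $\ell$ and $\ell+1$. So the total spending on the levels above $\ell$ exceeds its equilibrium value by exactly $w\gamma^\ell N_\ell$. Multiply~\eqref{eq:step} by $p_j^*/(2\gamma^\ell)$ and sum over the goods in those levels. As $\xi_j\ge0$,
\begin{equation}\label{eq:q}
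q_\ell'\ge(1-\lambda)q_\ell+\tfrac12\lambda wN_\ell\qquad(0\le\ell<k).
\end{equation}
For $\ell=0$ this is the claim about $\Phi_0$.

\paragraph{The oscillation within a level}
The rung buyer contributes $8w$ to $s_j$ for the good she buys, and $-8w$ for the other. The links contribute an amount in $[-2w,4w]$ to each $s_j$. Also, $0\le\xi_j\le3\eps^2\le2w$. Hence $s_j+\xi_j$ is larger for the good she buys, by an amount $2g$ with $4w\le g\le12w$. That good has the smaller $v_j$, or is tied. So~\eqref{eq:step} gives $d_\ell'=|(1-\lambda)d_\ell-\lambda g|$. This proves the last statement of the lemma, and also shows that
\begin{align}
d_\ell'&\ge(1-\lambda)d_\ell-12w\lambda,\label{eq:d1}\\
d_\ell'&\ge4w\lambda-(1-\lambda)d_\ell.\label{eq:d2}
\end{align}

Now fix $0<\ell<k$. We prove~\eqref{eq:heat} in two cases.

\medskip\noindent\textbf{Case 1:} $N_\ell\ge1$.
The money crossing the cut pays for any loss of credit. By~\eqref{eq:q}, and by~\eqref{eq:d1} for levels $\ell$ and $\ell+1$,
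\[
\Phi_\ell'\ge(1-\lambda)\Phi_\ell+\frac{\lambda w}2-\frac{12\lambda w}{32}=(1-\lambda)\Phi_\ell+\frac{\lambda w}8 .
\]

\noindent\textbf{Case 2:} $N_\ell=0$.
All four links buy from level $\ell$, so the larger $v_j$ in level $\ell$ is at most the smaller $v_j$ in level $\ell+1$. Writing $\bar d=d_\ell+d_{\ell+1}$, this says that
\[
m_{\ell+1}-m_\ell\ge\bar d .
\]
The definition of $q$ gives $\gamma m_\ell=q_{\ell-1}-\gamma q_\ell$, and likewise for $\ell+1$. Hence
\[
q_\ell-(Pq)_\ell=\frac\gamma{1+\gamma}(m_{\ell+1}-m_\ell)\ge\frac{\bar d}3 .
\]
Each credit is a minimum over two levels, so $\Phi_{\ell-1}\le q_{\ell-1}+d_\ell/32$ and $\Phi_{\ell+1}\le q_{\ell+1}+d_{\ell+1}/32$. These inequalities hold at the two ends as well. Thus
\[
q_\ell\ge(P\Phi)_\ell+\frac{\bar d}3-\frac{\bar d}{32}.
\]
By~\eqref{eq:d2}, $\min\{d_\ell',d_{\ell+1}'\}\ge4w\lambda-(1-\lambda)\bar d$. Together with~\eqref{eq:q}, this yields
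\[
\Phi_\ell'\ge(1-\lambda)\Bigl((P\Phi)_\ell+\frac{\bar d}3-\frac{\bar d}{16}\Bigr)+\frac{4w\lambda}{32}\ge(1-\lambda)(P\Phi)_\ell+\frac{\lambda w}8 .
\]
This completes the proof of Lemma~\ref{lem:ladder}.\qed

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
By Lemma~\ref{lem:step}, the Ladder Lemma applies in every round from $s$ on. We use induction on $t$; the case $t=0$ is the hypothesis. At $\ell\in\{0,k\}$ we have $h_t(\ell)=0$, and the claim follows from $\Phi_0'\ge(1-\lambda)\Phi_0$ and $\Phi_k=0$.

Let $0<\ell<k$, $\lambda=\lambda_{s+t}$ and $\chi_t=1-(1-\chi)\Pi_t\in[0,1]$. We have $h_{t+1}(\ell)=(Ph_t)_\ell\le h_t(\ell)\le1$. So~\eqref{eq:heat} and the induction hypothesis give
\begin{align*}
\Phi_\ell^{s+t+1}&\ge(1-\lambda)\Bigl(\frac w8\chi_th_{t+1}(\ell)-H\Pi_t\Bigr)+\lambda\frac w8\\
&\ge\frac w8\bigl((1-\lambda)\chi_t+\lambda\bigr)h_{t+1}(\ell)-H\Pi_{t+1}.
\end{align*}
Finally, $(1-\lambda)\chi_t+\lambda=\chi_{t+1}$.
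\end{proof}

\paragraph{Remark}
The exponential form of~\eqref{eq:rule} is not essential. The rule $p_j'=p_j(1+\lambda z_j)$ satisfies~\eqref{eq:step} with $\xi_j=0$, so Theorem~\ref{thm:any} holds for it. Theorem~\ref{thm:any}(a) also holds for the additive rule $p_j'=p_j+\lambda z_j$ of~\cite{NGK}. To see this, in $\mathcal A_T$ replace $v_j$ by $\tilde v_j=(p_j^2-1)/2$, which orders the goods in the same way. It satisfies
\[
\tilde v_j'=(1-\lambda)\tilde v_j+\lambda(s_j+\xi_j),\qquad \xi_j=(v_j^2+\lambda z_j^2)/2 .
\]
By induction $|\tilde v_j|\le1.01\eps$ and $0\le\xi_j\le3\eps^2$. So this section applies unchanged, and $|v_j|\ge|\tilde v_j|/2$.

\section{Bounding the Price Error from Above}\label{sec:upper}

We follow Hoeffding's proof of his inequality~\cite{H}, with a random good as the sample point. The zero mean hypothesis is replaced by a form of the gross substitutes property. Let $\mu_j=p_j^*/E$. For every nondecreasing function $\varphi$, at any prices,
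\begin{equation}\label{eq:mono}
\sum_j\mu_js_j\varphi(v_j)\le0 .
\end{equation}
To see this, suppose buyer $i$ buys $j$ at $\bbp$ and buys $j'$ at equilibrium. Then $a_{ij}/p_j\ge a_{ij'}/p_{j'}$ and $a_{ij'}/p_{j'}^*\ge a_{ij}/p_j^*$, so $v_j\le v_{j'}$. Thus $\sum_jb_{ij}\varphi(v_j)\le\sum_jb_{ij}^*\varphi(v_j)$. Summing over $i$ gives~\eqref{eq:mono}.

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
For real $\theta$, let $Z_t(\theta)=\sum_j\mu_j\exp(\theta v_j^t)$, and write $\lambda=\lambda_t$. Since $|s_j|\le\eps$, convexity gives
\[
e^{\theta\lambda s_j}\le\cosh(\theta\lambda\eps)+\frac{s_j}\eps\sinh(\theta\lambda\eps).
\]
For either sign of $\theta$, the function $\varphi(v)=\sinh(\theta\lambda\eps)e^{(1-\lambda)\theta v}$ is nondecreasing. By~\eqref{eq:step}, \eqref{eq:mono} and $\cosh x\le e^{x^2/2}$,
\begin{equation}\label{eq:mgf}
Z_{t+1}(\theta)\le\exp\bigl(\lambda^2\eps^2(\theta^2/2+3|\theta|)\bigr)\,Z_t\bigl((1-\lambda)\theta\bigr).
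\end{equation}
By induction, $\log Z_t(\theta)\le\eps A_t|\theta|+\eps^2V_t\theta^2/2$ for all $\theta$.

Let $\theta>0$. Jensen's inequality and the bound $\mu_j\ge1/R$ give, respectively,
\[
e^{\theta\err_1(\bbp^t)}\le Z_t(\theta)+Z_t(-\theta),\qquad e^{\theta\err_\infty(\bbp^t)}\le R\max\{Z_t(\theta),Z_t(-\theta)\}.
\]
Take logarithms, divide by $\theta$, and take the infimum over $\theta$.
\end{proof}

\section{Drifting Markets}\label{sec:dyn}

Cheung, Hoefer and Nakhe~\cite{CHN}, and Cole and Tao~\cite{CT}, showed that tatonnement can follow a slowly moving equilibrium. We now determine how closely, for uniformly large markets.

A \emph{$\delta$-drifting sequence} consists of one uniformly $\eps$-large market for each round, all with the same goods and reserve prices, whose equilibria satisfy $|\log(p_j^{t+1,*}/p_j^{t,*})|\le\delta$. In round $t$, both the demand and the error refer to market $t$. Small steps lag behind the drift, while large steps feed the ladder. The balance is a cube root, as in stochastic optimization under drift~\cite{CDH}, although here there is no noise.

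\begin{theorem}\label{thm:dyn}
Let $0<\eps\le1/100$ and $0<\delta\le\eps/125$, and consider runs with $\bbp^{0,*}\le\bbp^0\le(1+\eps)\bbp^{0,*}$. There is a $\delta$-drifting sequence, in which only one budget changes, such that every undivided run has
\[
\limsup_t\err_1(\bbp^t)\ge c_0\,\eps^{2/3}\delta^{1/3}.
\]
Conversely, in every $\delta$-drifting sequence, every run with fixed step $\lambda=(\delta/\eps)^{2/3}$ has $\limsup_t\err_1(\bbp^t)\le4\eps^{2/3}\delta^{1/3}$.
\end{theorem}

\begin{proof}
Let $T=\lceil(\eps/\delta)^{2/3}\rceil$ and $\eta=\delta T$, so that $\eps^{2/3}\delta^{1/3}\le\eta\le\eps$. Take $\mathcal A_T$, which has $n\le8\sqrt T$ goods. Add one more good, with reserve price $n/2$, valued by a single new buyer who values nothing else. Her budget starts at $n$. It is multiplied by $e^\delta$ in each of $T$ rounds, then by $e^{-\delta}$ in each of $T$ rounds, and so on. The total money is always at most $3n$, and she holds at least half of it.

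Consider the times $iT,\dots,(i+1)T$, for an integer $i\ge0$. If the new good has $|v|>\eta/8$ at one of these times, then $\err_1\ge\eta/16$ at that time.

Otherwise the new good has $|\log(1+v)|\le\eta/4$ and $|z|=|v|/(1+v)\le\eta/4$ throughout. The logarithm of its equilibrium price moves by $\eta$, so the logarithm of its price moves by at least $\eta/2$. Hence the $T$ step sizes sum to at least $2$, and $\prod(1-\lambda_t)\le1/2$ over these rounds. On the ladder, $\Phi^0\ge0$, so $\Phi^{iT}\ge0$ by Lemma~\ref{lem:compare}. Applying that lemma from time $iT$, with $\chi=H=0$, gives $\Phi_K^{(i+1)T}\ge w/32$. By~\eqref{eq:read}, the ladder's goods then have $\sum_j|v_j|\ge w/32$. So
\[
\err_1(\bbp^{(i+1)T})\ge\frac w{96n}\ge c_0\,\eps^{2/3}\delta^{1/3}.
\]

For the converse, note that $\lambda\le1/25$ and $\delta=\eps\lambda^{3/2}\le\eps\lambda/5$. Passing to the next market changes a value $v_j\in[-\eps,\eps]$ by at most $2\delta\le2\lambda\eps/5$. So, by Lemma~\ref{lem:step}, $\err_\infty\le\eps$ at all times. It also changes each weight $\mu_j$ by a factor of at most $e^{2\delta}$. Define $Z_t$ using market $t$. By Jensen's inequality, $Z_t((1-\lambda)\theta)\le Z_t(\theta)^{1-\lambda}$. For $\theta=\pm1/(\eps\sqrt\lambda)$, inequality~\eqref{eq:mgf} therefore becomes
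\begin{align*}
\log Z_{t+1}(\theta)&\le(1-\lambda)\log Z_t(\theta)+\lambda^2\eps^2(\theta^2/2+3|\theta|)+2\delta|\theta|+2\delta\\
&\le(1-\lambda)\log Z_t(\theta)+3\lambda .
\end{align*}
Thus $\limsup_t\log Z_t(\theta)\le3$, and $\limsup_t\err_1(\bbp^t)\le(3+\log2)\eps\sqrt\lambda\le4\eps^{2/3}\delta^{1/3}$.
\end{proof}

\section{Discussion and Open Problems}\label{sec:disc}

Our lower bounds use the fact that all goods share one step size and that updates have no momentum. Can sellers who use their own demand histories achieve a mean error of $o(\eps/\sqrt T)$ in every uniformly $\eps$-large market?

Two gaps remain under Assumption~\ref{ass} alone. First, the bound on $G_t$ in Theorem~\ref{thm:ces} has a factor $\log(1/\lambda)$ which its time average does not have. A logarithmic loss in the last iterate is unavoidable for general nonsmooth convex functions with the standard step sizes~\cite{HLPR}, but we do not know whether it occurs in markets. Second, Assumption~\ref{ass} permits demand to build up gradually until the cap is active. We have not determined the floor for such runs.

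\appendix
\section{Deferred Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Drop the indices. We have $z=(s-v)/(1+v)$, so $|z|\le2\eps$. The cap is inactive, and so is the reserve, as $(1-\eps)e^{-2\eps}>1/2$. Thus
\[
v'=v+\lambda(s-v)+(1+v)(e^{\lambda z}-1-\lambda z).
\]
The last term lies between $0$ and $\lambda^2(s-v)^2/(1+v)\le3\lambda^2\eps^2$. This proves~\eqref{eq:step}. The bound on $|v'|$ follows from $|s+\xi|\le3\eps/5$.

Now fix $\lambda>0$. While $v<-\eps$ we have $z\ge\eps/2$, so the price grows by at least a fixed factor per round. Hence eventually $v\ge-\eps$. While $v>\eps$ we have $z\le-\eps/3$ and
\[
pe^{\lambda z}\ge(1-\lambda)p+\lambda B\ge(1-\eps/2)p^* .
\]
So the price shrinks by at least a fixed factor per round, and $v$ does not jump below $-\eps$. Each good therefore reaches $|v|\le\eps$, and it stays there by the first part.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:walk}]
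(a) There are $4\lceil\sqrt{2T}\rceil\le8\sqrt T$ goods. The walk is symmetric. By Kolmogorov's maximal inequality, it moves distance $K$ within $T$ steps with probability at most $T/K^2\le1/2$.

(b) Consider $X=k-\ell$ as a walk on the integers. It starts at $1$, increases with probability $1/(1+\gamma)$, and decreases otherwise. Let $k_0=\lceil1/\beta\rceil$. By the gambler's ruin formulas, it never visits $0$ with probability $1-\gamma=\beta$, and it visits $k_0$ before $0$ with probability $\beta/(1-\gamma^{k_0})\le2\beta$. Its steps have mean in $[0,\beta]$ and variance at most $1$. By Kolmogorov's inequality, from $k_0$ it gains $\beta T+2\sqrt T$ within $T$ steps with probability at most $1/4$. So the probability that it visits $k$ before $0$ and by time $T$ is at most $\beta/2$. Hence $h_T(k-1)\ge\beta-\beta/2$.

For the spread, let $L=\min\{T,\log R\}\ge1$, so that $\beta=\frac1{10}\sqrt{L/T}$. Then
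\[
\beta k\le1+2\beta+\beta^2T+2\beta\sqrt T\le1.2+\frac L{100}+\frac{\sqrt L}5\le1.2+\frac{\log R}4 .
\]
As $1/\gamma\le e^{2\beta}$ and $1/\beta\le10\sqrt T$, the spread is
\[
2\sum_{\ell=1}^k\gamma^{\ell-k}\le\frac2\beta e^{2\beta k}\le20e^{2.4}\sqrt{TR}\le R.\qedhere
\]
\end{proof}

The last two proofs use a standard formula for CES utilities (see~\cite{CT}). Let $\PM_a(\mathbf x;\mathbf b_i)=(\sum_j\frac{b_{ij}}{e_i}x_j^a)^{1/a}$ be the weighted power mean. It is nondecreasing in $a$. It equals the geometric mean at $a=0$, and the minimum over the support of $\mathbf b_i$ at $a=-\infty$. If $\mathbf b_i$ is optimal spending at $\bbp$, and $p_j'=x_jp_j$, then
\begin{equation}\label{eq:pm}
\log\frac{U_i(\bbp')}{U_i(\bbp)}\ge-\log\PM_{c_i}(\mathbf x;\mathbf b_i),\qquad\text{with equality if }\rho_i<1 .
\end{equation}
For $\rho_i<1$, this follows from $U_i(\bbp)=e_i(\sum_ja_{ij}^{1-c_i}p_j^{c_i})^{-1/c_i}$ and $b_{ij}\propto a_{ij}^{1-c_i}p_j^{c_i}$, or their Cobb--Douglas limits. For $\rho_i=1$, the buyer can spend her budget on any good she bought at $\bbp$.

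\begin{proof}[Proof of Lemma~\ref{lem:growth}]
For linear markets the first inequality appears in the proof of Lemma~3 of~\cite{NGK}. In general, let $x_j=p_j/p_j^*\ge1/\kappa$. Let $g(x)=(x^c-1)/c$, or $g(x)=\log x$ if $c=0$. By~\eqref{eq:pm}, $c_i\le c$ and $\log y\le y-1$,
\[
e_i\log\frac{U_i(\bbp)}{U_i(\bbp^*)}\ge-\sum_jb_{ij}^*g(x_j).
\]
We have $B_j^*\le p_j^*$. If this is strict, then $p_j^*=r_j$ and so $g(x_j)\ge0$. Therefore
\[
F(\bbp)-F(\bbp^*)\ge\sum_jp_j^*\bigl(x_j-1-g(x_j)\bigr).
\]
The functions $x-1-g(x)$ and $x-1-\log x$ both vanish at $1$. With $y=1/x\le\kappa$, the ratio of their derivatives at $x\ne1$ is $(y^{1-c}-1)/(y-1)$. By the mean value theorem this is at least $(1-c)\kappa^{-c}=\nu$. Integrating from $1$ proves the first inequality.

The second follows from $x-1-\log x\ge(x-1)^2/(2\max\{x,1\})$ and the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ces}]
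Consider one round, with primes denoting time $t+1$. Let $\Delta_j=\log(p_j'/p_j)$ and $S=\sum_jp_jz_j\Delta_j$. Since $\Delta_j$ lies between $0$ and $\lambda z_j$, we have $|\Delta_j|\le\lambda$ and $\sum_jp_j\Delta_j^2\le\lambda S$.

Both $r_j$ and $p_je^{\lambda z_j}$ are at most $(1-\lambda+\lambda^2)p_j+\lambda(B_j+r_j)$. Hence
\[
\sum_jp_j'\le(1-\lambda/2)\sum_jp_j+\lambda\Bigl(E+\sum_jr_j\Bigr),
\]
and so $\sum_jp_j^t\le\M$ for all $t$. Also, $\sum_jp_j^*\le E+\sum_jr_j\le\M$.

\medskip\noindent\emph{Progress in $F$.}
This step is essentially the progress lemma of~\cite{CT}. Let $\tau=\sigma/(1-\sigma)$. We claim that
\[
e_i\log\frac{U_i(\bbp')}{U_i(\bbp)}\le
\begin{cases}
-\sum_jb_{ij}\Delta_j+\tau\sum_jb_{ij}\Delta_j^2&\text{if }\rho_i<\sigma,\\[2pt]
-\sum_jb_{ij}'\Delta_j&\text{if }\rho_i\ge\sigma .
\end{cases}
\]
In the first case $c_i\ge-\tau$. Use the equality in~\eqref{eq:pm}, then $\PM_{c_i}\ge\PM_{-\tau}$, then $\log y\le y-1$ and $e^x\le1+x+x^2$ for $|x|\le1$. In the second case, use~\eqref{eq:pm} with $\bbp$ and $\bbp'$ exchanged, and $\PM_{c_i}\le\PM_0$.

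Now sum over the buyers, and use Assumption~\ref{ass}, $B_j\le2p_j$ and $r_j\le p_j$:
\[
F(\bbp')-F(\bbp)\le-S+(1+2\tau)\sum_jp_j\Delta_j^2+3\eps\sum_jp_j|\Delta_j| .
\]
We have $\lambda(1+2\tau)\le1/2$ and $3\eps|\Delta_j|\le\Delta_j^2/(4\lambda)+9\lambda\eps^2$. Thus
\begin{equation}\label{eq:F}
F(\bbp')-F(\bbp)\le-S/4+9\lambda\eps^2\M .
\end{equation}

\noindent\emph{Progress in $D$.}
Fix any $\bpi\ge\bbr$. Either $\Delta_j=\lambda z_j$, or else $\Delta_j>\lambda z_j$ and $p_j'=r_j\le\pi_j$. Also, $p_j'-p_j\le p_j'\Delta_j$. So
\begin{align}
D(\bpi,\bbp')-D(\bpi,\bbp)&\le\sum_j(p_j'-\pi_j)\Delta_j\le\lambda\sum_j(p_j'-\pi_j)z_j\notag\\
&\le-\lambda\bigl(F(\bbp)-F(\bpi)\bigr)+2\lambda S .\label{eq:D}
\end{align}
The last step uses the convexity of $F$, and $z_j(e^{\Delta_j}-1)\le2z_j\Delta_j$.

Define $\Psi_t(\bpi)=D(\bpi,\bbp^t)+8\lambda(F(\bbp^t)-F(\bpi))$. Adding $8\lambda$ times~\eqref{eq:F} to~\eqref{eq:D} cancels $S$:
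\begin{equation}\label{eq:Psi}
\Psi_{t+1}(\bpi)\le\Psi_t(\bpi)-\lambda\bigl(F(\bbp^t)-F(\bpi)\bigr)+\lambda W .
\end{equation}

\noindent\emph{Prices and time averages.}
Write $\Psi_t=\Psi_t(\bbp^*)\ge0$. Summing~\eqref{eq:Psi} gives the bound on the average of $G_t$. By Lemma~\ref{lem:growth}, $\Psi_t\le(1/\nu+8\lambda)G_t\le3G_t/\nu$. So~\eqref{eq:Psi} gives $\Psi_{t+1}\le(1-\nu\lambda/3)\Psi_t+\lambda W$, and hence
\begin{equation}\label{eq:contract}
\Psi_t\le\frac3\nu\Bigl(1-\frac{\nu\lambda}3\Bigr)^tG_0+\frac{3W}\nu .
\end{equation}
By Lemma~\ref{lem:growth} again, $\|\bbp^t-\bbp^*\|_1^2\le4\M\Psi_t$. This gives the bound on the prices, as $12\cdot72<30^2$.

\medskip\noindent\emph{The last iterate.}
We compare suffix averages, as in~\cite{SZ}. Let $N=\lceil1/\lambda\rceil$ and fix $t\ge N$. For $s\le t$ put
\[
\bar G_s=\frac{G_s+\dots+G_{t-1}+8G_t}{t-s+8},
\]
so that $\bar G_t=G_t$. For $s<t$, sum~\eqref{eq:Psi} over rounds $s,\dots,t-1$ with $\bpi=\bbp^s$. As $\Psi_s(\bbp^s)=0$ and $\Psi_t(\bbp^s)\ge8\lambda(G_t-G_s)$, we get $\bar G_s\le G_s+W$. Therefore
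\[
(t-s+7)\bar G_{s+1}=(t-s+8)\bar G_s-G_s\le(t-s+7)\bar G_s+W .
\]
It follows that
\[
G_t\le\bar G_{t-N}+W\sum_{i=8}^{N+7}\frac1i\le\bar G_{t-N}+W\log\frac1\lambda .
\]
Finally, sum~\eqref{eq:Psi} over rounds $t-N,\dots,t-1$ with $\bpi=\bbp^*$. As $\Psi_t\ge8\lambda G_t$ and $\lambda N\ge1$, this gives $\bar G_{t-N}\le\Psi_{t-N}+W$. Now~\eqref{eq:contract} and $\nu\le1$ complete the proof.
\end{proof}

\end{document}
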